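# A LOCAL DIMENSION INEQUALITY FOR THE SOLUTION SETS OF VECTOR KY FAN INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu and Peng proved that a vector Ky Fan inequality with cone semicontinuous and cone quasiconvex data has a nonempty compact solution set, on a compact convex set or under a coercivity condition. This paper keeps their hypotheses and strengthens the conclusion. For $m$ criteria, let $S_k$ be the set of points at which every alternative is rejected by at least $k$ criteria, so that $S_1$ is the solution set. If at least $r\ge1$ criteria are nonnegative at each point of the diagonal, then some solution $x^*$ satisfies $\sum_{k=1}^m(1+\dim_{x^*}S_k)\ge r$, where $\dim_{x^*}$ is local covering dimension. The case $r=1$ is the existence theorem. For $r=m$, every nonincreasing sequence of finite dimensions allowed by the inequality occurs. An integral form holds for every closed convex pointed cone, on neighborhoods in which the solution set is finite dimensional, and this restriction cannot be dropped. As an application, a coercivity condition with an optimal threshold is obtained for vector variational inequalities in $R^n$.

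**Keywords** Coercivity, covering dimension, solution set, vector Ky Fan inequality, vector variational inequality.

## 1 Introduction and Preliminaries

The minimax inequality of Fan [1] is a common source of existence theorems in optimization, game theory and variational analysis. Vector versions were studied by Bianchi, Hadjisavvas and Schaible [2] and by Oettli [3], among others. Yu and Peng [4] proved that the solution set is nonempty and compact for cone semicontinuous, cone quasiconvex functions, both on compact sets and under coercivity conditions. Much work on Ky Fan inequalities and related problems weakens the continuity or coercivity assumptions; see, for example, [5–7]. The present paper improves the conclusion, which says only that every alternative is rejected by at least one criterion.

The closest stronger conclusions come from voting theory and discrete geometry. Greenberg [8] showed, for $m$ continuous convex preferences on an $n$-dimensional compact convex set, that at some point every alternative is rejected by at least $m/(n+1)$ of them. Schofield [9], Strnad [10], and Banks, Duggan and Le Breton [11] treated general voting rules, again in terms of the ambient dimension. Karasev [12] proved a central point theorem for continuous maps from a simplex to a metric space of given covering dimension. For $m$ points in $R^n$, the dimensions of the $m$ half-space depth regions have a nonnegative sum. This is a weak form of Kalai's cascade conjecture [13]; see Onn [14] and Schnider [15].

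We prove an inequality of this cascade type under the hypotheses of [4]. The sets involved need not be convex, the ambient space is any Hausdorff topological vector space, and all dimensions are measured near a single solution. The form of the inequality is taken from [13–15], and covers of small order are used for a similar purpose in [12]. The additional ingredient is Lemma 1.5, which controls one cover on all depth levels at once, and does so locally. For real-valued inequalities the result adds nothing to Fan's theorem.

Throughout, $E$ and $H\neq\{0\}$ are real Hausdorff topological vector spaces, and $C\subset H$ is a closed, convex and pointed cone. Its interior may be empty unless stated otherwise. We write $u\le v$ if $v-u\in C$, and

$$u\preceq(u_1,\dots,u_k)$$

if every common upper bound of $u_1,\dots,u_k$ is an upper bound of $u$. In a vector lattice this means $u\le u_1\vee\dots\vee u_k$.

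For $X\subset E$ and $\phi:X\times X\to H$, the vector Ky Fan inequality (VKFI) asks for a point of

$$S=\{x\in X:\ \phi(x,y)\notin-\mathrm{int}\,C,\ \ \forall y\in X\}.$$

**Definition 1.1** (see [4]) A function $f:X\to H$ is *$C$-upper semicontinuous* if, for each $x\in X$ and each neighborhood $V$ of $0$ in $H$, we have $f(x')\in f(x)+V-C$ for all $x'$ near $x$. When $X$ is convex, $f$ is *$C$-quasiconvex* if $\{x\in X:f(x)\le z\}$ is convex for each $z\in H$.

The next notion measures how strongly an alternative is rejected.

**Definition 1.2** A *veto function* is an upper semicontinuous function $\delta:H\to[0,\infty)$ that vanishes on $-\mathrm{int}\,C$ and satisfies

$$\delta(u)\le\delta(u_1)+\dots+\delta(u_k)\qquad\text{whenever } k\ge1 \text{ and } u\preceq(u_1,\dots,u_k).$$

The *depth sets* of $\phi$ with respect to $\delta$ are $S_0=S$ and

$$S_t=\{x\in X:\ \delta(\phi(x,y))\ge t,\ \ \forall y\in X\},\qquad t>0.$$

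The case $k=1$ shows that $\delta$ is nondecreasing. Since $\delta$ vanishes on $-\mathrm{int}\,C$, we have $S_t\subset S_s$ for $t\ge s\ge0$.

**Lemma 1.3** *If $f:X\to H$ is $C$-upper semicontinuous and $W\subset H$ is open with $W-C\subset W$, then $f^{-1}(W)$ is open in $X$. This applies to $W=-\mathrm{int}\,C$, and to $W=\{\delta<t\}$ for any veto function $\delta$.*

*Proof* If $f(x)\in W$, use $V=W-f(x)$ in Definition 1.1. ∎

When $\mathrm{int}\,C\ne\emptyset$, fix $e\in\mathrm{int}\,C$ and put

$$C^*_e=\{\ell\in H^*:\ \ell\ge0\text{ on }C,\ \ell(e)=1\}.$$

The order interval $[-e,e]$ is a neighborhood of $0$. Hence positive linear functionals are continuous and $C_e^*$ is weak\* compact. Let $\Omega$ be the weak\* closure of the set of its extreme points. By separation and the Krein–Milman theorem,

$$C=\{u\in H:\ \ell(u)\ge0,\ \ \forall \ell\in\Omega\}.\tag{1}$$

The elements of $\Omega$ play the role of the criteria.

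**Lemma 1.4** *The following are veto functions:*

1) *$\delta(u)=\#\{i:u_i\ge0\}$, for $H=R^m$ and $C=R^m_+$;*

2) *$\delta(u)=\mu\{u\ge0\}$, for $H=L^p(\mu)$ with its usual cone, where $\mu$ is finite and $1\le p<\infty$;*

3) *$\delta(u)=\mu\{\ell\in\Omega:\ell(u)\ge0\}$, where $\mathrm{int}\,C\neq\emptyset$ and $\mu$ is a finite Borel measure on $\Omega$.*

*Proof* Part 1) is a case of 2). In 2), upper semicontinuity follows from Fatou's lemma along almost everywhere convergent subsequences. The other two properties are immediate.

For 3), clearly $\delta=0$ on $-\mathrm{int}\,C$. On the neighborhood $u+\varepsilon e-\mathrm{int}\,C$ of $u$, the function $\delta$ is at most $\mu\{\ell:\ell(u)\ge-\varepsilon\}$. This bound decreases to $\delta(u)$ as $\varepsilon\downarrow0$, so $\delta$ is upper semicontinuous. It remains to show that $u\preceq(u_1,\dots,u_k)$ implies

$$\ell(u)\le\max_i\ell(u_i),\qquad\forall\ell\in\Omega .$$

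This property of extreme functionals underlies [16], and we include a proof. By continuity we may assume that $\ell$ is an extreme point of $C_e^*$. The function

$$P(v_1,\dots,v_k)=\inf\{\ell(z):\ z\ge v_1,\dots,z\ge v_k\}$$

is finite and sublinear on $H^k$. The Hahn–Banach theorem gives linear functionals $\ell_i$ with $\sum_i\ell_i(v_i)\le P(v_1,\dots,v_k)$ everywhere and with equality at $(u_1,\dots,u_k)$. Taking one $v_i$ in $-C$ and the others zero shows that $\ell_i$ is positive. Taking all $v_i$ equal shows that $\sum_i\ell_i=\ell$. By extremality, $\ell_i=a_i\ell$ with $a_i\ge0$ and $\sum_i a_i=1$. Therefore

$$\ell(u)\le P(u_1,\dots,u_k)=\sum_ia_i\ell(u_i)\le\max_i\ell(u_i).\qquad ∎$$

For a compact Hausdorff space $A$, let $\dim A$ be its covering dimension, with $\dim\emptyset=-1$. We use the following standard facts (see [17]). A *shrinking* of a cover $(W_j)$ is a cover $(W_j')$ with $W_j'\subset W_j$ for all $j$.

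(D1) If $\dim A\le d$, each finite open cover of $A$ has an open shrinking in which no point belongs to more than $d+1$ members. Each finite open cover of $A$ also has a closed shrinking.

(D2) Finitely many compact subsets $F_j$ of a Hausdorff space have open neighborhoods $U_j$ such that $\bigcap_{j\in\sigma}U_j=\emptyset$ whenever $\bigcap_{j\in\sigma}F_j=\emptyset$.

(D3) Dimension does not increase on passing to a closed subset. A nonempty totally disconnected compact Hausdorff space has dimension $0$.

For a compact set $A\subset X$ and $x\in X$, the *local dimension* is

$$\dim_xA=\min\{\dim(A\cap N):\ N\text{ is a closed neighborhood of }x\text{ in }X\}.$$

It is at most $\dim A$, may be infinite, and equals $-1$ exactly when $x\notin A$.

**Lemma 1.5** *Let $A_1\supset\dots\supset A_q$ be compact subsets of a Hausdorff space $X$, and let $N_1,\dots,N_p$ be closed sets whose interiors cover $A_1$. For $x\in A_1$, put $\lambda(x)=\max\{k:x\in A_k\}$ and let $O_x$ be an open neighborhood of $x$. Then there are a finite set $J$, points $x_j\in A_1$, and open sets $U_j\subset O_{x_j}$ $(j\in J)$ covering $A_1$, with the following property. If $\emptyset\ne\sigma\subset J$ and $\bigcap_{j\in\sigma}U_j\neq\emptyset$, then for some $i$,*

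$$\bigcap_{j\in\sigma}U_j\subset N_i\qquad\text{and}\qquad\sum_{j\in\sigma}\lambda(x_j)\le\sum_{k=1}^q\big(1+\dim(A_k\cap N_i)\big).$$

*Proof* We may assume that each $O_x$ lies in some $N_i$. Put $A_{q+1}=\emptyset$ and $J_{q+1}=\emptyset$. For $k=q,q-1,\dots,1$ we construct a finite set $J_k\supset J_{k+1}$ and open sets $U^k_j$ $(j\in J_k)$ covering $A_k$.

Suppose stage $k+1$ is complete. The set $A_k\setminus\bigcup_{j\in J_{k+1}}U_j^{k+1}$ is compact, and $\lambda=k$ on it. Cover it by finitely many sets $O_{x_j}$ with $x_j$ in it, and adjoin these new indices to $J_{k+1}$ to form $J_k$. Let $V_j=U_j^{k+1}$ for the old indices and $V_j=O_{x_j}$ for the new ones. Then $(V_j\cap A_k)_{j\in J_k}$ is an open cover of $A_k$.

We shrink this cover once for each $i$ such that $B=A_k\cap N_i$ is finite dimensional. If $(W_j)$ is the current cover, (D1) gives a relatively open shrinking $(W_j')$ of the cover $(W_j\cap B)$ of $B$, in which no point lies in more than $1+\dim B$ members. Replace $W_j$ by $W_j\setminus(B\setminus W_j')$. The result is an open cover of $A_k$ whose trace on $B$ is $(W_j')$, and the bounds obtained for earlier $i$ remain valid. Finally take a closed shrinking. We obtain compact sets $F_j^k\subset V_j\cap A_k$ that cover $A_k$ and satisfy, for every $i$,

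$$\#\{j\in J_k:x\in F_j^k\}\le1+\dim(A_k\cap N_i),\qquad\forall x\in A_k\cap N_i.\tag{2}$$

By (D2), choose open sets $U_j^k$ with $F_j^k\subset U_j^k\subset V_j$, such that a subfamily of them has a common point only if the corresponding sets $F_j^k$ do. This completes stage $k$.

Put $J=J_1$ and $U_j=U_j^1$. By construction, $J_k=\{j\in J:\lambda(x_j)\ge k\}$, and $U_j\subset U_j^k\subset O_{x_j}$ for $j\in J_k$.

Let $\sigma$ be as in the statement. Choose $j_0\in\sigma$ with $\lambda(x_{j_0})$ maximal, and choose $i$ with $O_{x_{j_0}}\subset N_i$. The first assertion follows. If $\sigma\cap J_k$ is nonempty, it contains $j_0$. The sets $U_j^k$ $(j\in\sigma\cap J_k)$ have a common point, so the corresponding sets $F_j^k$ have one too. That point lies in $F_{j_0}^k\subset A_k\cap N_i$. By (2),

$$\#(\sigma\cap J_k)\le1+\dim(A_k\cap N_i),$$

and this also holds when $\sigma\cap J_k=\emptyset$. Since $\sum_{j\in\sigma}\lambda(x_j)=\sum_{k=1}^q\#(\sigma\cap J_k)$, the second assertion follows. ∎

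The last lemma is the familiar open form of the KKM principle.

**Lemma 1.6** *Let $X\subset E$ be convex, let $y_1,\dots,y_s\in X$ with $s\ge1$, and let $U_1,\dots,U_s$ be open subsets of $X$ covering $\mathrm{co}\{y_1,\dots,y_s\}$. Then some $\bar x\in X$ satisfies $\bar x\in\mathrm{co}\{y_j:\bar x\in U_j\}$.*

*Proof* Take a partition of unity $(\beta_j)$ on the polytope, subordinate to $(U_j)$, and apply Brouwer's theorem to $x\mapsto\sum_j\beta_j(x)y_j$. ∎

## 2 Solvability of VKFIs and Dimensions of Their Solution Sets

**Theorem 2.1** *Let $X$ be a nonempty compact convex subset of $E$, and let $\delta$ be any veto function. Suppose that $\psi,\phi:X\times X\to H$ satisfy:*

(i) *$\psi(y,y)\notin-\mathrm{int}\,C$ for all $y\in X$;*

(ii) *$\psi(x,\cdot)$ is $C$-quasiconvex for all $x\in X$;*

(iii) *$\phi(\cdot,y)$ is $C$-upper semicontinuous for all $y\in X$;*

(iv) *$\psi(x,y)\le\phi(x,y)$ for all $x,y\in X$.*

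*Then*

1) *the solution set $S$ and all depth sets $S_t$ are compact;*

2) *there is $x^*\in S$ such that, for every closed neighborhood $N$ of $x^*$ in $X$ with $\dim(S\cap N)<\infty$,*

$$\int_0^\infty\big(1+\dim(S_t\cap N)\big)\,dt\ \ge\ \inf_{x\in N}\delta(\psi(x,x)).\tag{3}$$

*Proof* 1) By Lemma 1.3, the sets

$$G(y)=\{x\in X:\phi(x,y)\in-\mathrm{int}\,C\}\qquad\text{and}\qquad\{x\in X:\delta(\phi(x,y))<t\}$$

are open. Hence $S$ and all $S_t$ are closed in $X$.

2) Suppose that there is no such point. This includes the possibility that $S=\emptyset$.

*Step 1: a cover of $S$.* If $S=\emptyset$, put $J=\emptyset$ and go to Step 2. Otherwise, every point of $S$ has a closed neighborhood $N$ with $\dim(S\cap N)<\infty$ on which (3) fails. Choose finitely many of these, $N_1,\dots,N_p$, whose interiors cover $S$. Put

$$g_i(t)=1+\dim(S_t\cap N_i)\quad(t\ge0),\qquad\alpha_i=\inf_{x\in N_i}\delta(\psi(x,x)).$$

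Each $g_i$ is nonincreasing, takes nonnegative integer values, and has integral less than $\alpha_i<\infty$. It therefore vanishes for large $t$, and so $S_t=\emptyset$ for large $t$. Since $g_i(0)<\infty$, we can choose $h>0$ with

$$h\sum_{k=0}^\infty g_i(kh)\le h\,g_i(0)+\int_0^\infty g_i(t)\,dt<\alpha_i,\qquad i=1,\dots,p.\tag{4}$$

Put $A_k=S_{(k-1)h}$ for $k\ge1$, choose $q$ with $A_{q+1}=\emptyset$, and define $\lambda$ on $A_1=S$ as in Lemma 1.5. A point $x\in S$ does not belong to $A_{\lambda(x)+1}=S_{\lambda(x)h}$. Hence there is $y_x\in X$ such that

$$O_x=\{x'\in X:\ \delta(\phi(x',y_x))<\lambda(x)h\}$$

is an open neighborhood of $x$. Take $x_j$ and $U_j$ $(j\in J)$ from Lemma 1.5, and write $y_j=y_{x_j}$.

*Step 2: completing the cover.* The compact set $X\setminus\bigcup_{j\in J}U_j$ misses $S$. It is therefore covered by finitely many sets $U_j=G(y_j)$, $j\in J'$, where $J'$ is disjoint from $J$. Thus the sets $U_j$ $(j\in J\cup J')$ cover $\mathrm{co}\{y_j:j\in J\cup J'\}$.

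*Step 3: the contradiction.* By Lemma 1.6 there is $\bar x\in\mathrm{co}\{y_j:j\in\tau\}$, where $\tau=\{j\in J\cup J':\bar x\in U_j\}$. Conditions (ii) and (iv) give

$$\psi(\bar x,\bar x)\preceq\big(\phi(\bar x,y_j)\big)_{j\in\tau}.\tag{5}$$

Suppose that $\tau\subset J'$. The finitely many vectors on the right of (5) then lie in $-\mathrm{int}\,C$, so they have a common upper bound $-\varepsilon e$ with $\varepsilon>0$. This gives $\psi(\bar x,\bar x)\in-\varepsilon e-C\subset-\mathrm{int}\,C$, contrary to (i).

Hence $\sigma=\tau\cap J$ is nonempty. Let $i$ be the index given for $\sigma$ by Lemma 1.5, so that $\bar x\in N_i$. We have $\delta(\phi(\bar x,y_j))=0$ for $j\in\tau\cap J'$. By (5), Lemma 1.5 and (4),

$$\alpha_i\le\delta(\psi(\bar x,\bar x))\le\sum_{j\in\sigma}\delta(\phi(\bar x,y_j))\le h\sum_{j\in\sigma}\lambda(x_j)\le h\sum_{k=1}^qg_i((k-1)h)<\alpha_i .$$

This contradiction proves 2). ∎

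Conditions (i)–(iv) are those of [4, Theorem 2.1], whose conclusion is that $S$ is nonempty and compact. For finitely many criteria, inequality (3) takes a form that needs no restriction on dimension.

**Theorem 2.2** *In Theorem 2.1, let $H=R^m$ and $C=R_+^m$. For $k=1,\dots,m$, let $S_k$ be the set of $x\in X$ such that $\phi(x,y)$ has at least $k$ nonnegative coordinates for every $y\in X$. If every $\psi(y,y)$ has at least $r\ge1$ nonnegative coordinates, then some $x^*\in S=S_1$ satisfies*

$$\sum_{k=1}^m\big(1+\dim_{x^*}S_k\big)\ge r.$$

*In particular, if $\psi(y,y)\in R^m_+$ for all $y$, then some $x^*\in S$ satisfies $\sum_{k=1}^m\dim_{x^*}S_k\ge0$.*

*Proof* Take $x^*$ from Theorem 2.1 with the veto function of Lemma 1.4 1). Here $S_t=S_k$ for $k-1<t\le k$, and $S_t=\emptyset$ for $t>m$. If $\dim_{x^*}S_1=\infty$, there is nothing to prove. Otherwise choose one closed neighborhood $N$ of $x^*$ with $\dim(S_k\cap N)=\dim_{x^*}S_k$ for all $k$, and apply (3). ∎

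**Theorem 2.3** *Assume the hypotheses of Theorem 2.1, and read $\alpha/\infty$ as $0$.*

1) *If $\delta(\psi(y,y))\ge\alpha>0$ for all $y\in X$, then some $x^*\in S$ satisfies*

$$\delta(\phi(x^*,y))\ge\frac{\alpha}{1+\dim_{x^*}S},\qquad\forall y\in X.$$

2) *If $\mathrm{int}\,C\neq\emptyset$ and $\psi(y,y)\in C$ for all $y\in X$, then either $S$ contains a compact connected set with more than one point, or some $x^*\in S$ satisfies $\phi(x^*,y)\in C$ for all $y\in X$.*

*Proof* 1) Take $x^*$ from Theorem 2.1. We may assume that $d=\dim_{x^*}S$ is finite. Suppose that $\delta(\phi(x^*,y))<t<\alpha/(1+d)$ for some $y$ and $t$. Then $x^*\notin S_t$, so $x^*$ has a closed neighborhood $N$ with $\dim(S\cap N)=d$ and $S_t\cap N=\emptyset$. The left side of (3) is at most $(1+d)t<\alpha$, a contradiction.

2) If the first alternative fails, then $S$ is totally disconnected and $\dim S=0$. Given $\ell_1,\dots,\ell_s\in\Omega$, use Lemma 1.4 3) with the uniform probability measure on these functionals. Part 1), with $\alpha=1$, gives $x\in S$ such that $\ell_i(\phi(x,y))\ge0$ for all $i$ and $y$. Thus the sets

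$$\{x\in S:\ell(\phi(x,y))\ge0\},\qquad \ell\in\Omega,\ y\in X,$$

have the finite intersection property. They are compact by Lemma 1.3, so they have a common point $x^*$. Now use (1). ∎

**Remark 2.4** Part 1) replaces the ambient dimension in Greenberg's bound by the local dimension of the solution set. Theorem 2.2 gives more information even when these dimensions agree. For five criteria on a planar set, with $\psi(y,y)=0$, Greenberg's bound gives $S_2\neq\emptyset$. Theorem 2.2 shows that $S_3\neq\emptyset$ or $\dim S_2\ge1$.

General voting rules are covered too. Take a family of winning coalitions in $\{1,\dots,m\}$ with empty intersection. Let $\delta(u)$ be the least number of their complements needed to cover $\{i:u_i\ge0\}$. This is a veto function, $\nu=\delta(0)$ is the Nakamura number, and the depth set for $t=2$ is the core. When $\psi(y,y)\in R^m_+$ for all $y$, part 1) shows that the core is nonempty if $\dim S\le\nu-2$. The corresponding condition in [9, 10] is $\dim X\le\nu-2$.

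The next theorem shows that, for $r=m$, the inequality is the only constraint on a nonincreasing sequence of finite dimensions.

**Theorem 2.5** *Let $d_1\ge\dots\ge d_m\ge-1$ be integers. There is a problem as in Theorem 2.2, with $r=m$ and $\dim S_k=d_k$ for all $k$, if and only if $\sum_kd_k\ge0$. In that case one can take $X$ to be a simplex and $\psi=\phi$ to be continuous, affine in $y$, and zero on the diagonal.*

*Proof* Necessity follows from Theorem 2.2. For sufficiency, repeatedly lower by one the last term that exceeds $-1$, until the sum is $0$. This gives $d_1'\ge\dots\ge d_m'\ge-1$ with $d_k'\le d_k$ and $\sum_k(1+d_k')=m$. Put $n=d_1+1$ and

$$X=\Big\{(x_0,\dots,x_n):x_j\ge0,\ \sum_jx_j=1\Big\},\qquad w_j=\#\{k:d_k'\ge j\}.$$

Then $\sum_{j=0}^nw_j=m$ and $w_n=0$. Let $\phi'(x,y)\in R^m$ have $w_j$ coordinates equal to $x_j-y_j$, for each $j$, and let $\delta$ count nonnegative coordinates.

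For any $x,y\in X$, some $j$ satisfies $x_j>0$ and $y_j\le x_j$, and then $\delta(\phi'(x,y))\ge w_j$. Conversely, if $x_j>0$, distributing the mass $x_j$ equally among the other vertices gives a point $y$ with $\delta(\phi'(x,y))=w_j$. Hence

$$\min_{y\in X}\delta(\phi'(x,y))=\min\{w_j:x_j>0\}.$$

The $k$th depth set $S_k'$ of $\phi'$ is therefore the face spanned by the vertices $j\le d_k'$. It has dimension $d_k'$ and misses the relative interior of $X$.

In that relative interior choose closed balls $B_1\supset\dots\supset B_m$ with $\dim B_k=d_k$, taking $B_k=\emptyset$ if $d_k=-1$. Put $\phi_i(x,y)=\rho_i(x)\phi_i'(x,y)$, where $\rho_i$ is the distance to $B_i$, or $\rho_i=1$ if $B_i$ is empty. Outside $B_1$ no sign has changed. At $x\in B_1$, the coordinates $i$ with $x\in B_i$ vanish for every $y$, and one $y$ makes all the others negative. Thus $S_k$ is the disjoint union of $S_k'$ and $B_k$, and it has dimension $d_k$. ∎

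**Example 2.6** For infinitely many criteria, the restriction $\dim(S\cap N)<\infty$ in Theorem 2.1 cannot be omitted. Let $\Delta_n$ be the standard simplex with vertices $0,\dots,n$. Put

$$X=\prod_{n\ge1}\Delta_n,\qquad\Omega=\prod_{n\ge1}\{0,\dots,n\},$$

and let $\mu$ be the product of the uniform probability measures. Let $H$ be the Banach space of continuous functions on $\Omega$, with its usual cone, and let $\delta(u)=\mu\{u\ge0\}$. Define

$$\psi(x,y)(\omega)=\phi(x,y)(\omega)=\sum_{n\ge1}2^{-n}\big(x^n_{\omega_n}-y^n_{\omega_n}\big).$$

This function is continuous, affine in $y$, and zero on the diagonal. So (i)–(iv) hold, and the right side of (3) is $1$.

Given $x$ and $n$, choose $j$ with $x^n_j>0$. Form $y$ from $x$ by distributing this mass equally among the other vertices of $\Delta_n$. Then $\phi(x,y)(\omega)\ge0$ exactly when $\omega_n=j$, so $\delta(\phi(x,y))=1/(n+1)$. Hence $S_t=\emptyset$ for all $t>0$, and the left side of (3) is $0$ for every $N$.

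We turn to noncompact sets. Condition (v) below is a standard coercivity condition of KKM theory; see [18].

**Theorem 2.7** *Let $X$ be a nonempty convex subset of $E$, let $\delta$ be a veto function, and let $\psi,\phi$ satisfy* (i)–(iv) *together with*

(v) *there is a compact $K\subset X$ such that every finite subset of $X$ lies in a compact convex $L\subset X$ with the following property: for each $x\in L\setminus K$, some $y\in L$ satisfies $\phi(x,y)\in-\mathrm{int}\,C$.*

*Then the conclusions of Theorem 2.1 hold. Theorems 2.2 and 2.3 also remain true with* (v) *in place of the compactness of $X$.*

*Proof* Applying (v) to one-point sets gives $S\subset K$. The sets $S_t$ are closed in $X$ and contained in $K$, so they are compact. Steps 1 and 3 in the proof of Theorem 2.1 use no further compactness, so only Step 2 must be changed.

First cover the compact set $K\setminus\bigcup_{j\in J}U_j$ by finitely many sets $G(y_j)$. Choose a nonempty $L$ as in (v) that contains all points $y_j$ selected so far. The part of $L$ not yet covered is compact and misses $K$, so it is covered by finitely many further sets $G(y_j)$ with $y_j\in L$. The resulting finite family covers $L$, and hence the convex hull of all the $y_j$. Step 3 now applies.

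The proofs of Theorems 2.2 and 2.3 use compactness only through Theorem 2.1, so they carry over. ∎

**Lemma 2.8** *Let $X\subset E$ be nonempty and convex, and assume* (i)–(iv). *Each of the following conditions implies* (v).

(a) *$X$ is the union of an increasing sequence of nonempty compact convex sets $X_n$. For every sequence $x_n\in X_n$ contained in no single $X_N$, there are $n$ and $y\in X_n$ with $\phi(x_n,y)\in-\mathrm{int}\,C$.*

(b) *$E$ is a reflexive Banach space with its weak topology, $X$ is closed, and $\hat x\in E$. For every sequence in $X$ with $\|x_n\|\to\infty$, there are $n$ and $y\in X$ with $\|y-\hat x\|\le\|x_n-\hat x\|$ and $\phi(x_n,y)\in-\mathrm{int}\,C$.*

*Proof* (a) Let $Z_n$ be the solution set of the VKFI restricted to $X_n$. It is nonempty by Theorem 2.1. Suppose that no $X_N$ contains $\bigcup_nZ_n$. Then there are indices $1=n_0<n_1<\cdots$ and points $x_{n_j}\in Z_{n_j}\setminus X_{n_{j-1}}$ for $j\ge1$. Choosing arbitrary $x_n\in Z_n$ for the remaining indices gives a sequence that violates (a). Thus $\bigcup_nZ_n\subset X_N$ for some $N$, and (v) holds with $K=X_N$ and $L=X_n$ for large $n$.

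(b) Consider the points $x\in X$ for which no $y\in X$ satisfies both $\|y-\hat x\|\le\|x-\hat x\|$ and $\phi(x,y)\in-\mathrm{int}\,C$. By (b), they lie in a closed ball centered at $\hat x$. Let $K$ be the intersection of $X$ with this ball, and let $L$ be its intersection with a sufficiently large concentric closed ball. ∎

Conditions (a) and (b) are the coercivity conditions of [4, Theorems 2.4 and 2.6], so Theorem 2.7 strengthens both results. In finite dimensions, a weaker coercivity condition suffices for solvability. It remains meaningful when $\mathrm{int}\,C=\emptyset$.

**Theorem 2.9** *Let $X\subset R^n$ be nonempty and convex, let $\delta$ be a veto function, and let $\psi,\phi$ satisfy* (ii)–(iv). *Suppose that $\delta(\psi(y,y))\ge\alpha>0$ for all $y\in X$, and put $\beta=\alpha/(n+1)$. Assume* (v) *with "$\phi(x,y)\in-\mathrm{int}\,C$" replaced by "$\delta(\phi(x,y))<\beta$". Then $S_\beta$ is nonempty and compact.*

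*Proof* Condition (i) holds because $\delta$ vanishes on $-\mathrm{int}\,C$. Given a nonempty finite set $Y\subset X$, take the corresponding $L\supset Y$. The solution set of the VKFI on $L$ has dimension at most $n$. By Theorem 2.3 1), some $x\in L$ satisfies $\delta(\phi(x,y))\ge\beta$ for all $y\in L$, and this forces $x\in K$. Hence the compact sets $\{x\in K:\delta(\phi(x,y))\ge\beta\}$, $y\in X$, have the finite intersection property. Their intersection is $S_\beta$, since the coercivity assumption gives $S_\beta\subset K$. ∎

For $H=L^p(\mu)$ and the veto function of Lemma 1.4 2), this gives a point $x^*$ such that no $\phi(x^*,y)$ is negative almost everywhere. For compact $X$, this case is a voting theorem of the kind proved in [8, 11].

## 3 Applications to Vector Variational Inequalities

In this section $\mathrm{int}\,C\neq\emptyset$. Let $T$ map $X$ into the space of continuous linear operators from $E$ to $H$. The vector variational inequality (VVI) is the VKFI for

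$$\phi_T(x,y)=\langle T(x),y-x\rangle .$$

We denote its solution set by $V$.

**Theorem 3.1** *Let $X\subset E$ be nonempty and convex, and let $\phi_T(\cdot,y)$ be $C$-upper semicontinuous for every $y\in X$. Suppose that $X$ is compact or, more generally, that $\phi_T$ satisfies* (v). *Then $V$ is nonempty and compact, and the following hold.*

1) *For every Borel probability measure $\mu$ on $\Omega$, some $x^*\in V$ satisfies*

$$\mu\{\ell\in\Omega:\ \ell(\langle T(x^*),y-x^*\rangle)\ge0\}\ge\frac1{1+\dim_{x^*}V},\qquad\forall y\in X.$$

2) *If $V$ is totally disconnected, some $x^*\in V$ satisfies $\langle T(x^*),y-x^*\rangle\in C$ for all $y\in X$.*

3) *If $H=R^m$, $C=R^m_+$, and $V_1,\dots,V_m$ are the sets defined for $\phi_T$ as in Theorem 2.2, then $\sum_{k=1}^m\dim_{x^*}V_k\ge0$ for some $x^*\in V$.*

*Proof* The function $\phi_T$ is affine in $y$ and vanishes on the diagonal. Apply Theorem 2.7 with $\psi=\phi=\phi_T$, using Lemma 1.4 3) for part 1). ∎

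**Remark 3.2** Let $a_1,\dots,a_m\in R^n$, let $X=R^n$, and let the $i$th row of $T(x)$ be $x-a_i$. Condition (v) holds with $K=\mathrm{co}\{a_1,\dots,a_m\}$: take $L$ to be a polytope containing $K$ and the given finite set, and take $y$ to be the point of $K$ nearest to $x$. Here $V_k$ is the set of points of half-space depth at least $k$. So part 3) contains the cascade inequality for half-space depth [14, 15].

The dimension in part 1) is that of the solution set. This allows the threshold $1/(n+1)$ of Theorem 2.9 to be improved when only a solution of the VVI is required.

**Theorem 3.3** *Let $X\subset R^n$ $(n\ge1)$ be closed and convex, and let $\phi_T(\cdot,y)$ be $C$-upper semicontinuous for every $y\in X$. Let $\hat x\in X$, let $\rho>0$, and let $\mu$ be a Borel probability measure on $\Omega$. Suppose that for each $x\in X$ with $\|x-\hat x\|=\rho$ there is $y\in X$ with $\|y-\hat x\|\le\rho$ and*

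$$\mu\{\ell\in\Omega:\ \ell(\langle T(x),y-x\rangle)<0\}>1-\frac1n.\tag{6}$$

*Then the VVI has a solution $x^*$ with $\|x^*-\hat x\|<\rho$. For every $n$, the statement becomes false if "$>$" in* (6) *is replaced by "$\ge$".*

*Proof* Let $B=\{x\in X:\|x-\hat x\|\le\rho\}$, and let $V'$ be the solution set of the VVI restricted to $B$. Suppose that $V'$ lies in the sphere $\|x-\hat x\|=\rho$. Then $\dim V'\le n-1$. Theorem 3.1 1), applied on $B$, gives $x\in V'$ with

$$\mu\{\ell:\ell(\langle T(x),y-x\rangle)\ge0\}\ge\frac1n,\qquad\forall y\in B,$$

contrary to (6). Hence some $x^*\in V'$ has $\|x^*-\hat x\|<\rho$. For any $y\in X$ and small $s>0$, the point $x^*+s(y-x^*)$ lies in $B$. Thus $s\langle T(x^*),y-x^*\rangle\notin-\mathrm{int}\,C$, which shows that $x^*\in V$.

For the last assertion, take $X=H=R^n$ with the Euclidean norm, $C=R^n_+$, $T(x)=-I$ and $\hat x=0$. Let $\mu$ be uniform on the coordinate functionals. This VVI has no solution. If $\|x\|=\rho$, choose $j$ with $x_j\ne0$, and put $y_j=0$ and $y_i=x_i+\varepsilon$ for $i\ne j$. For small $\varepsilon>0$ we have $\|y\|\le\rho$, and at least $n-1$ coordinates of $\langle T(x),y-x\rangle$ are negative. ∎

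**Remark 3.4** The coercivity condition of [4, Theorem 3.4] requires all criteria to be improved at every distant point. In $R^n$, Theorem 3.3 requires this only on one sphere, and only for a fraction of the criteria greater than $1-1/n$. The criteria that are improved may change from point to point.

## References

[1] Fan K, A minimax inequality and applications, *Inequalities III* (ed. by Shisha O), Academic Press, New York, 1972, 103–113.

[2] Bianchi M, Hadjisavvas N, and Schaible S, Vector equilibrium problems with generalized monotone bifunctions, *J. Optim. Theory Appl.*, 1997, **92**: 527–542.

[3] Oettli W, A remark on vector-valued equilibria and generalized monotonicity, *Acta Math. Vietnam.*, 1997, **22**: 213–221.

[4] Yu J and Peng D T, Solvability of vector Ky Fan inequalities with applications, *J. Syst. Sci. Complex.*, 2013, **26**: 978–990.

[5] Tian G, Generalizations of the FKKM theorem and the Ky Fan minimax inequality, with applications to maximal elements, price equilibrium, and complementarity, *J. Math. Anal. Appl.*, 1992, **170**: 457–471.

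[6] He W and Yannelis N C, Equilibria with discontinuous preferences: New fixed point theorems, *J. Math. Anal. Appl.*, 2017, **450**: 1421–1433.

[7] Cotrina J, Hantoute A, and Svensson A, Coerciveness condition for quasi-equilibrium problems, arXiv:1901.09116, 2019.

[8] Greenberg J, Consistent majority rules over compact sets of alternatives, *Econometrica*, 1979, **47**: 627–636.

[9] Schofield N, Social equilibrium and cycles on compact sets, *J. Econom. Theory*, 1984, **33**: 59–71.

[10] Strnad J, The structure of continuous-valued neutral monotonic social functions, *Soc. Choice Welf.*, 1985, **2**: 181–195.

[11] Banks J S, Duggan J, and Le Breton M, Social choice and electoral competition in the general spatial model, *J. Econom. Theory*, 2006, **126**: 194–234.

[12] Karasev R N, A topological central point theorem, *Topology Appl.*, 2012, **159**: 864–868.

[13] Kalai G, Combinatorics with a geometric flavor, *Geom. Funct. Anal.*, 2000, Special Volume, Part II: 742–791.

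[14] Onn S, The Radon-split and the Helly-core of a point configuration, *J. Geom.*, 2001, **72**: 157–162.

[15] Schnider P, Enclosing depth and other depth measures, *Combinatorica*, 2023, **43**: 1007–1029.

[16] Benoist J, Borwein J M, and Popovici N, A characterization of quasiconvex vector-valued functions, *Proc. Amer. Math. Soc.*, 2003, **131**: 1109–1113.

[17] Engelking R, *General Topology*, 2nd ed., Heldermann, Berlin, 1989.

[18] Park S, Foundations of the KKM theory via coincidences of composites of upper semicontinuous maps, *J. Korean Math. Soc.*, 1994, **31**: 493–519.
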